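# The Worst-Case Loss of Threshold-Based Preemption for AoI and Peak AoI: Single-source Poisson Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bufferless single-server status update system with Poisson arrivals of rate $\lambda$ and i.i.d. service times, in which an arrival preempts an update of age $x$ with probability $p(x)$. We ask how much is lost by restricting $p$ to a single, optimally tuned threshold. For the average peak age of information (PAoI), the worst-case ratio over all service time distributions equals an explicit constant $\kappa\approx1.208$, even against history-dependent policies. For the average age of information (AoI), the tuned threshold achieves at most $\min\{4\Delta^*/3,\ \kappa\Delta^*+53/\lambda\}$, where $\Delta^*$ is the infimum over all functions $p$. The factor $\kappa$ in this bound cannot be lowered. The proofs cover an arbitrary policy by a random threshold obtained from a least concave majorant. We also show that a tuned threshold is never worse than tuned probabilistic preemption in average PAoI, but can be strictly worse in average AoI.

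## I. Introduction

The age of information (AoI) at a monitor is the time since its freshest update was generated [1], and the peak AoI (PAoI) is the value of this age just before a reception [2]. When updates pass through a server with random service times, both can be reduced by letting a fresh update preempt the one in service.

Akar, Moltafet, Ulukus, Codreanu and Yates [3] analyze this system under Poisson arrivals, with a preemption probability $p(x)$ that is an arbitrary function of the age $x$ of the update in service. They then tune two one-parameter families. Probabilistic preemption (PP) uses a constant probability, and threshold-based preemption (TP) preempts once the update age exceeds a threshold. TP is the better of the two in their lognormal experiments.

We ask how much the remaining functions $p$ can add. A single threshold can be suboptimal because preemption requires an arrival. Suppose that service tends to finish only near certain ages. An update that has just missed one of them should be replaced if an arrival comes quickly. If none comes, it approaches the next such age and becomes worth protecting again. We determine the worst-case size of this effect.

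The contributions are as follows.

- We show that the worst-case ratio of the average PAoI of tuned TP to the optimum is exactly a constant $\kappa\approx1.208$.
- For the average AoI, measured against the best function $p$, we show that the worst-case ratio lies between $\kappa$ and $4/3$. Up to an additive term of order $1/\lambda$, it is exactly $\kappa$.
- We show that the ranking of TP and PP observed in [3] holds, with ties allowed, for every distribution in average PAoI, but can fail in average AoI.

Section II reviews related work, and Section III defines the metrics. Section IV gives the model and the results, which are proved in Section V. Section VI evaluates the constant, and Section VII concludes.

## II. Related Work

PP with general service times is analyzed in [4]. The framework of [3] is extended to several sources in [5], where the policies are also compared numerically on fifteen distributions. For random arrivals, [6] evaluates policies whose thresholds depend on both the update age and the AoI. The work in [7] derives optimality equations over all causal policies with action costs. It proves that a constant threshold is optimal for exponential service and treats other distributions numerically. To the best of our knowledge, no published guarantee for TP under Poisson arrivals covers all service time distributions.

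When updates are generated at will, fixed cutoffs are studied in [8], and a fixed threshold minimizes the average PAoI [9]. Similarly, a fixed cutoff minimizes the mean completion time under restart [10], [11]. In the restart problem, a random cutoff is a mixture of fixed ones, so one of them does at least as well. We borrow this averaging argument. It does not apply directly under Poisson arrivals, because a general policy is not a mixture of TP policies.

Our remedy is the least concave majorant of a quasi-concave function, a classical tool of interpolation theory. That majorant is known to be within a factor of two pointwise [12, Ch. 2]. We need sharper integral estimates and prove them below.

## III. AoI and PAoI

Let $R_k$ be the reception time of the $k$th delivered update, $U_k$ its system time, and $V_k=R_{k+1}-R_k$. During cycle $k$, the AoI rises with unit slope from $U_k$ to the peak $\Phi_k=U_k+V_k$. We write $\Delta$ for the time average of the AoI and $\Phi$ for the average of the peaks. For policies that depend only on the update age, $U_k$ and $V_k$ are independent, and as in [3],

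$$\Delta=\mathbb E[U]+\frac{\mathbb E[V^2]}{2\,\mathbb E[V]},\qquad \Phi=\mathbb E[U]+\mathbb E[V]. \tag{1}$$

Both are infinite when $\mathbb E[V]=\infty$.

## IV. System Model

Updates arrive according to a Poisson process of rate $\lambda$. Service times are i.i.d. copies of $S\in[0,\infty)$, with cdf $F$ and tail $\bar F=1-F$. No density or finite moment is assumed. An idle server admits the next arrival. An arrival that finds an update of age $x$ in service replaces it with probability $p(x)$, and is discarded otherwise.

PP uses $p\equiv\alpha$, and TP uses $p(x)=\mathbf 1\{x>\tau\}$. Let $\Delta^*$, $\Delta_{\rm PP}$ and $\Delta_{\rm TP}$ be the infima of $\Delta$ over all measurable $p$, over $\alpha\in[0,1]$, and over $\tau\in[0,\infty)$, respectively. Define $\Phi^*$, $\Phi_{\rm PP}$ and $\Phi_{\rm TP}$ likewise.

The constant in our results is

$$\kappa=\sup_{0<b<L}\Gamma(b,L),\qquad \Gamma(b,L)=\frac{L+\theta(L)(e^b-1)}{L-b+e^b-1},\qquad \theta(L)=1-\frac{L}{e^L-1}. \tag{2}$$

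Section VI shows that $1.2079<\kappa\le1.21$.

**Theorem 1.** For every $F$ and $\lambda$, $\Phi_{\rm TP}\le\kappa\,\Phi^*$. No smaller constant has this property.

**Theorem 2.** For every $F$ and $\lambda$,

$$\Delta_{\rm TP}\le\min\Big\{\tfrac43\Delta^*,\ \kappa\Delta^*+\tfrac{53}{\lambda}\Big\}.$$

For any $\kappa'<\kappa$ and any $C$, the inequality $\Delta_{\rm TP}\le\kappa'\Delta^*+C/\lambda$ fails for some $F$.

**Theorem 3.** For every $F$ and $\lambda$, $\Phi_{\rm TP}\le\Phi_{\rm PP}$. For every $\lambda$, there is an $F$ with a density for which $\Delta_{\rm PP}<\Delta_{\rm TP}$.

## V. Analytical Method

We first express both metrics through linear functionals of a policy's survival function. We then cover any policy by a random threshold, and finally select one deterministic threshold. Time is rescaled so that $\lambda=1$. We put $\varepsilon=\kappa-1$, so that $\varepsilon>1/5$ because $\Gamma(1.4,3.75)>1.2$.

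### A. Lifetime of an Update

For a policy $p$, define

$$w(x)=e^{-\int_0^xp},\qquad z=w+w'=(1-p)\,w.$$

The time $T$ that an update spends in service satisfies $\Pr(T>x)=w(x)\bar F(x)$ [3]. Let

$$q=\mathbb E[w(S)],\quad u=\mathbb E[Sw(S)],\quad \ell=\mathbb E\!\int_0^S\! w,\quad c=1+\mathbb E\!\int_0^S\! z,\quad d=\mathbb E\!\int_0^S\! xz(x)\,dx.$$

Here $q$ is the delivery probability and $\ell=\mathbb E[T]$. Integration by parts gives $c=q+\ell$ and, when $\ell<\infty$, $d=\mathbb E[T^2]/2+u-\ell$.

The busy part $B$ of a cycle consists of one lifetime, followed after a preemption by an independent copy of $B$. Hence

$$\mathbb E[B]=m:=\ell/q,\qquad q\,\mathbb E[B^2]=\mathbb E[T^2]+2(\ell-u)m.$$

Also, $\mathbb E[U]=u/q$, and $V$ is $B$ plus an independent unit exponential. Substitution in (1) yields

$$\Phi=\frac{c+u}{q},\qquad \Delta=v+\rho,\qquad\text{where } v=\frac cq=1+m,\quad \rho=\frac dc. \tag{3}$$

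A subscript $\tau$ denotes TP with threshold $\tau$. We have $w_\tau(x)=\min\{1,e^{\tau-x}\}$ and $z_\tau=\mathbf 1_{[0,\tau]}$, so

$$c_\tau=1+\int_0^\tau\bar F,\qquad d_\tau=\int_0^\tau x\bar F(x)\,dx,\qquad q_\tau\ge F(\tau).$$

For a random threshold $\tau$, put $\tilde w=\mathbb E[w_\tau]$ and $\tilde z(x)=\Pr(\tau>x)$. Then $\tilde w$ is the unique solution of $\tilde w+\tilde w'=\tilde z$ with $\tilde w(0)=1$. The corresponding quantities $\tilde q,\tilde u,\tilde\ell,\tilde c,\tilde d$ are the averages of $q_\tau,u_\tau,\ell_\tau,c_\tau,d_\tau$.

### B. Covering a Policy by a Random Threshold

We begin with an elementary estimate. For $a=e^{-h}\in(0,1)$, let

$$g(t)=a+(1-a)e^{-t},\qquad g_0(t)=\max\{a,e^{-t}\},\qquad I(t)=\int_0^t(g-g_0).$$

**Lemma 1.** For all $t\ge0$, $I(t)\le0.3\int_0^tg_0$ and $6I(t)\le1+2at$.

*Proof.* We have $I(t)=a(t-1+e^{-t})$ for $t\le h$, and $I(h+r)=a\big(h-(1-a)e^{-r}\big)$ for $r\ge0$.

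Since $g/g_0$ increases on $[0,h]$, it suffices to prove the first claim for $t=h+r$. With $\xi=1/a$, it reads

$$\ln\xi\le(1-1/\xi)e^{-r}+0.3\,r+0.3(\xi-1).$$

If $\xi\le10/7$, the right side is smallest at $r=0$. The inequality is then an equality at $\xi=1$, and it persists for larger $\xi$ because $1/\xi-1/\xi^2\le1/4$. If $\xi>10/7$, minimizing over $r$ reduces it to

$$\varphi(\xi):=\xi+\ln\frac{10(\xi-1)}3-\frac{13}3\ln\xi\ge0.$$

The derivative $\varphi'$ has the sign of $3\xi^2-13\xi+13$. So the minimum is at $10/7$ or at $(13+\sqrt{13})/6$, where $\varphi$ exceeds $0.23$ and $0.12$, respectively.

For the second claim, we have $6I(t)-2at\le4a(h-1+a)$. For $t\le h$, this holds because $I(t)\le at$ and $I(t)\le I(h)$. For $t=h+r$, it follows from $2r+6e^{-r}\ge2+2\ln3>4$. Finally, $h\le a^{-1/2}-a^{1/2}$ gives $a(h-1+a)\le(1-a)(\sqrt a-a)\le1/4$. ∎

For $0<b<L$, take $a=(e^{-b}-e^{-L})/(1-e^{-L})$, so that $g(L)=e^{-b}>a$. Direct integration shows that

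$$\frac{\int_0^Lg}{\int_0^L\max\{e^{-b},e^{-t}\}\,dt}=\frac{1-e^{-b}+aL}{1-e^{-b}+e^{-b}(L-b)}=\Gamma(b,L). \tag{4}$$

In particular, Lemma 1 gives $\kappa\le1.3$.

**Lemma 2.** Suppose that $p=1$ on $(X,\infty)$. There is a random threshold in $[0,X]$ with $\tilde w\ge w$ everywhere and $\tilde w=w$ on $[X,\infty)$, such that for all $0\le y\le s$,

$$\int_0^s\tilde w\le1.3\int_0^sw, \tag{5}$$

$$\int_0^s\tilde w\le\kappa\int_0^sw+\varepsilon(1+s)\tilde w(s), \tag{6}$$

$$1+\int_0^s\tilde z\le\kappa\Big(1+\int_0^sz\Big)+\tilde w(s), \tag{7}$$

$$\int_y^s(\tilde z-z)\le w(y),\qquad \int_y^s(\tilde z-\kappa z)\le \frac{w(y)}e. \tag{8}$$

*Proof.* **Construction.** Put $W(\xi)=\xi\,w(\ln\xi)$ for $\xi\ge1$. Its derivative is $z(\ln\xi)$. Thus $W$ is nondecreasing, is constant beyond $e^X$, and satisfies $W(1)=1$ and $W(\xi)\le\xi$.

Let $\tilde W$ be the least concave majorant of $W$. It satisfies $\tilde W(1)=1$, equals $W$ beyond $e^X$, and has a nonincreasing right derivative with values in $[0,1]$. We may therefore define a random threshold by $\tilde z(x)=\tilde W'(e^x)$. It has $\tilde w(x)=e^{-x}\tilde W(e^x)\ge w(x)$, with equality for $x\ge X$.

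**Complete gaps.** Call $x$ a contact point if $\tilde w(x)=w(x)$. The remaining points form disjoint bounded open intervals, which we call gaps. On the image of each gap, $\tilde W$ is affine.

For a gap $(x_0,x_0+L)$, write $w_0=w(x_0)$ and $w(x_0+L)=w_0e^{-b}$. With $a$ as in (4), and using $0\le p\le1$, we have inside the gap

$$\tilde w(x_0+t)=w_0g(t),\qquad \tilde z(x_0+t)=w_0a,\qquad w(x_0+t)\ge w_0\max\{e^{-b},e^{-t}\}\ge w_0g_0(t). \tag{9}$$

Here $0<b<L$, since $b=0$ or $b=L$ would force $w=\tilde w$. Applying Lemma 1 to each gap or initial part of a gap proves (5).

By (4), over a complete gap we have $\int\tilde w\le\kappa\int w$ and

$$\int(\tilde w-w)\le w_0be^{-b}\le w_0(1-e^{-b}).$$

The last expression is the drop of $w$ across the gap. Hence every contact point $x$ satisfies

$$\int_0^x(\tilde w-\kappa w)\le0,\qquad \int_0^x(\tilde w-w)\le1-w(x). \tag{10}$$

Since $\int_0^xz=w(x)-1+\int_0^xw$, and likewise for $\tilde z$, it also satisfies

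$$\int_0^x(\tilde z-\kappa z)\le\varepsilon\big(1-w(x)\big),\qquad \int_0^x(\tilde z-z)\le1-w(x). \tag{11}$$

When $s$ is a contact point, these give (6), (7), and (8) for $y=0$, because $\varepsilon\le0.3<1/e$.

**An incomplete gap.** Let $s=x_0+t$ lie inside a gap. Use (9), (10), Lemma 1, the bound $\kappa\le6\varepsilon$, and the identity $\int_0^tg=1+at-g(t)$ to get

$$\int_0^s(\tilde w-\kappa w)\le w_0\Big(\kappa I(t)-\varepsilon\int_0^tg\Big)\le\varepsilon w_0\big(at+g(t)\big)\le\varepsilon(1+s)\tilde w(s).$$

This is (6).

Next, (9) gives $\int_{x_0}^sz=w(s)-w_0+\int_{x_0}^sw\ge w_0a(t-h)^+$. Therefore

$$\int_{x_0}^s(\tilde z-\kappa z)\le\int_{x_0}^s(\tilde z-z)\le w_0ah\le w_0/e.$$

Adding (11) at $x_0$ proves (8) for $y=0$. It also shows that

$$1+\int_0^s\tilde z-\kappa\Big(1+\int_0^sz\Big)\le w_0(ah-\varepsilon)\le w_0a\le\tilde w(s),$$

where we used $h-\varepsilon e^h\le\ln(1/\varepsilon)-1<1$. This is (7).

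**General $y$.** Let $\hat W$ be the least concave majorant of $W$ on $[e^y,\infty)$, and let $y'\ge y$ be the first contact point. The two majorants agree from $e^{y'}$ on. On $[e^y,e^{y'}]$, the difference $\hat W-\tilde W$ is concave, nonpositive, and zero at the right end, so it is nondecreasing. Thus $\hat W'\ge\tilde W'$.

Up to scaling, $\hat W$ is the majorant for the shifted policy $p(y+\cdot)$. Applying the case $y=0$ to that policy and multiplying by $w(y)$ proves (8). ∎

### C. Bound on the Average PAoI

Let a policy have average PAoI $\gamma<\infty$. By (3), $\gamma\ge1$ and

$$\mathbb E\Big[(\gamma-1-S)\,w(S)-\int_0^Sw\Big]=0.$$

Change $p$ to $1$ beyond $X=\gamma-1$. This lowers $w$ only where its coefficients are nonpositive, so the expectation becomes nonnegative.

Apply Lemma 2 to the changed policy. Since $\tilde w=w$ beyond $X$, we have $(\gamma-1-s)\tilde w(s)\ge(\gamma-1-s)w(s)$ for every $s$. Together with (6), this gives

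$$(\kappa\gamma-1-s)\tilde w(s)-\int_0^s\tilde w\ \ge\ \kappa\Big[(\gamma-1-s)w(s)-\int_0^sw\Big].$$

Taking expectations at $s=S$ yields $\kappa\gamma\,\tilde q\ge\tilde c+\tilde u$. Some deterministic threshold therefore satisfies $\kappa\gamma\,q_\tau\ge c_\tau+u_\tau$. This proves the inequality in Theorem 1.

**Remark.** The benchmark $\Phi^*$ also bounds policies that use the entire past but do not know service times in advance. Condition on the history when an update enters service. The age at which it would be preempted is independent of its service time. Its survival function satisfies $w(0)=1$ and $w(x+t)\ge e^{-t}w(x)$, because preemption needs an arrival. So it arises from some $p$, and $\ell+q+u\ge\Phi^*q$ holds conditionally for every update.

Start with an idle server at $R_0=0$, and sum this inequality over the updates up to the $n$th delivery. Each idle period has mean one, so

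$$\mathbb E\sum_{k=0}^n\Phi_k\ge\mathbb E\Big[R_n+\sum_{k=1}^nU_k\Big]\ge n\Phi^*.$$

The left side is infinite if that delivery can fail to occur. Thus the long-run expected average PAoI is at least $\Phi^*$.

### D. Bounds on the Average AoI

The average AoI is not a ratio of linear functionals, so selecting one threshold needs a further step. Write $K=\Delta_{\rm TP}$, which is finite. Every policy has $\Delta\ge1$, so we may assume $K>1$.

**Lemma 3.** Let $v_*=1+0.56(K-1)$. Every threshold satisfies $v_\tau\ge v_*$ and $c_\tau\ge\min\{\rho_\tau,v_*\}$.

*Proof.* Put $M=K-1$. Parametrize the thresholds with $\bar F(\tau)>0$ by $y=c_\tau-1\in[0,\mathbb E[S])$, and write $d_\tau=D(y)$. Then $D(0)=D'(0)=0$, and $D''=1/\bar F(\tau)$ is nondecreasing. Consequently,

$$(1+y)D'-D=\int_0^y(1+x)D''(x)\,dx\le\tfrac12(1+y)^2D''.$$

This shows that $\rho(y)=D(y)/(1+y)$ is increasing and convex. So $H(y)=M-y-\rho(y)$ is decreasing and concave, with $H(0)=M$.

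The function $H$ reaches zero at some $y_0\le\min\{M,\mathbb E[S]\}$, possibly as a limit. This is clear if $\mathbb E[S]=\infty$. Otherwise, $q_\tau\to1$ as $y\uparrow\mathbb E[S]$, and $K\le c_\tau/q_\tau+\rho_\tau$ forces $\lim H\le0$. By concavity, $H(y)\ge M(1-y/y_0)$ on $[0,y_0)$.

On this interval, the inequality $K\le c_\tau/q_\tau+\rho_\tau$ gives

$$F(\tau)\le q_\tau\le\frac{1+y}{1+y+H(y)},\qquad\text{so}\qquad D''(y)\le1+\frac{(1+y)\,y_0}{M(y_0-y)}.$$

Integrating against $y_0-y$ and using $y_0\le M$, we obtain

$$(1+y_0)(M-y_0)=D(y_0)\le\frac{y_0^2(M+2+y_0)}{2M}\le\frac{y_0(1+y_0)(M+y_0)}{2M}.$$

Hence $y_0/M\ge(\sqrt{17}-3)/2>0.56$.

If $c_\tau\ge1+y_0$, then $v_\tau\ge c_\tau\ge v_*$. Otherwise, convexity gives $\rho_\tau\le(M-y_0)\,y/y_0$. This implies both $\rho_\tau\le y\le c_\tau$ and $v_\tau\ge K-\rho_\tau\ge1+y_0\ge v_*$. ∎

Now fix a policy with $\Delta=1+m+\rho<\infty$. If $p$ is changed to $1$ beyond $X$, the values of $q,c,d$ converge to their original values as $X\to\infty$. We may therefore assume that Lemma 2 applies. From (5), and from (8) integrated over $y\in[0,s]$, we get

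$$\tilde q\ge q,\qquad \tilde\ell\le1.3\,\ell,\qquad \tilde d\le d+\ell,\qquad \tilde d\le\kappa d+\ell/e. \tag{12}$$

**The factor $4/3$.** Multiplying $K\le v_\tau+\rho_\tau$ by $q_\tau$ and using Lemma 3 gives

$$(K-1)q_\tau\le\ell_\tau+d_\tau/v_*.$$

Average over the random threshold, apply (12) with $\kappa\le1.3$, and divide by $q$:

$$(K-1-1.3m)\,v_*\le1.3\,\rho(1+m)+m/e.$$

Suppose that $K>4\Delta/3$. The two factors on the left then exceed $(10+m+40\rho)/30$ and $(89+56m+56\rho)/75$. Multiplying by $2250$ and using $2250/e<828$, we obtain

$$(10m^2-179m+890)+(46m^2-629m\rho+2240\rho^2)+1195\rho<0.$$

Both quadratics have negative discriminant, so this is impossible. Hence $K\le4\Delta/3$.

**The factor $\kappa$.** If $K<100$, the bound just proved gives $K-\kappa\Delta\le K/10<10$. So assume $K\ge100$ and $K>\kappa\Delta$.

Choose a threshold $Y$ with $c_Y=0.06K$. If none exists, take $Y=\infty$ and read the terms involving $Y$ below as zero. We claim that every threshold satisfies

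$$Kq_\tau\le c_\tau+\varepsilon(c_\tau-c_Y)^++\kappa^2d_\tau/K. \tag{13}$$

Put $r=\rho_\tau/K$, and recall that $K/v_\tau\le1+\rho_\tau/v_\tau$.

- If $r\le0.3$, then $v_\tau\ge0.7K$. Thus $K/v_\tau\le1+r/0.7\le1+\kappa^2r$.
- If $r>0.3$, Lemma 3 gives $c_\tau\ge0.3K$. Thus $Y$ is finite and $\varepsilon(c_\tau-c_Y)\ge0.16\,c_\tau$. The lemma also gives $v_\tau\ge0.56K$, so $K/v_\tau\le1+\min\{r,0.44\}/0.56\le1.16+\kappa^2r$.

Multiplying by $c_\tau$ proves (13) in both cases.

For $s>Y$, add (7) at $Y$ to $\kappa$ times the first inequality of (8) on $[Y,s]$. This gives

$$1+\int_0^s\tilde z+\varepsilon\int_Y^s\tilde z\le\kappa\Big(1+\int_0^sz\Big)+2.3\,\tilde w(Y).$$

Use this when $S>Y$, and (7) when $S\le Y$. Taking expectations yields

$$\tilde c+\varepsilon\,\mathbb E[(c_\tau-c_Y)^+]\le\kappa c+\tilde q+2.3\,\tilde w(Y). \tag{14}$$

For finite $Y$, monotonicity of $\tilde w$ gives $\tilde w(Y)(c_Y-1)\le\tilde\ell\le1.3c$. Since $c_Y-1\ge0.05K$, we have $\tilde w(Y)\le26c/K$.

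Averaging (13), and using (14) and $\tilde d\le d+c$, we find

$$(K-1)q\le(K-1)\tilde q\le\kappa c+\frac{\kappa^2d+62c}{K}.$$

Divide by $q$ and use $v/K\le\Delta/K<1/\kappa$:

$$K\le1+\kappa v+\frac vK(\kappa^2\rho+62)\le\kappa\Delta+1+\frac{62}\kappa<\kappa\Delta+53.$$

This proves both bounds in Theorem 2.

### E. Tightness of the Constant

Fix $0<b<L$ and $n\ge1$, and write $\theta=\theta(L)$. For small $\eta>0$, let $S$ have mass $\eta\theta$ at $0$, mass $\eta L$ at each of $L,2L,\dots,nL$, and its remaining mass at $\eta^{-2}$.

The function

$$\tau\mapsto\theta+L\sum_{j\ge1}\min\{1,e^{\tau-jL}\}$$

equals $1+\tau$ at the multiples of $L$ and is convex between them. It is therefore at most $1+\tau$. Consequently,

$$q_\tau\le\eta(1+\tau)+e^{\tau-\eta^{-2}},\qquad c_\tau\ge1+(1-O(\eta))\min\{\tau,\eta^{-2}\}.$$

Use both bounds for $\tau\le\eta^{-2}/2$, and use $v_\tau\ge c_\tau$ for larger $\tau$. As $\eta\to0$, we obtain

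$$\min\{\Delta_{\rm TP},\Phi_{\rm TP}\}\ge\inf_\tau v_\tau\ge(1-o(1))/\eta.$$

Now take $p=0$ on the $n$ windows $[(j-1)L+b,\ jL]$, $1\le j\le n$, and $p=1$ elsewhere. On window $j$ we have $w=z=e^{-jb}$. With $\sigma_n=\sum_{j=1}^ne^{-jb}$,

$$c\le1+(L-b)\sigma_n,\qquad q\ge\eta(\theta+L\sigma_n).$$

The terms $d/c$ and $u/q$ remain bounded as $\eta\to0$. By (3), both $\Delta^*$ and $\Phi^*$ are at most $1/(\eta\Gamma_n)+O(1)$, where

$$\Gamma_n=\frac{\theta+L\sigma_n}{1+(L-b)\sigma_n}\ \longrightarrow\ \Gamma(b,L)\quad\text{as }n\to\infty. \tag{15}$$

Given $0<\kappa'<\kappa$, choose $b,L,n$ with $\Gamma_n>\kappa'$. Then $\Delta_{\rm TP}-\kappa'\Delta^*$ and $\Phi_{\rm TP}-\kappa'\Phi^*$ both tend to infinity as $\eta\to0$. This completes the proofs of Theorems 1 and 2.

The atoms are not essential. Adding an independent uniform variable on $[0,\delta]$ to $S$ does not decrease any $v_\tau$, and its effect on the window policy vanishes as $\delta\to0$.

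### F. Comparison with Probabilistic Preemption

For PP with $\alpha>0$, the function $z(x)=(1-\alpha)e^{-\alpha x}$ is itself the tail of a random threshold. Its $c+u$ and $q$ are thus averages of their TP values, so some threshold has no larger average PAoI. The case $\alpha=0$ is the limit $\tau\to\infty$. This proves the first part of Theorem 3.

For the second part, let $N$ be large and define

$$\chi(x)=\frac{(1-|x-2|)^+}{20},\qquad \psi(x)=1+\frac{\min\{x,N\}}N+\frac{\chi(x)}{N^2}.$$

Let $S$ have density $f$ with hazard rate $(\psi-\psi')/(N-\psi)$. This rate lies between two positive multiples of $1/N$.

The function $J(x)=\mathbb E[e^{x-S};\,S>x]$ is the only bounded solution of $J'=J-f$. The function $\psi\bar F/N$ solves the same equation, so the two coincide. Since $w(s)=e^{-s}+\int_0^se^{x-s}z(x)\,dx$, every policy satisfies

$$Nq=1+\int_0^\infty z\,\psi\,\bar F. \tag{16}$$

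For TP, we have $\int_0^\tau\chi\le d_\tau\rho_\tau$ when $N$ is large. Indeed, the left side vanishes for $\tau\le1$ and never exceeds $1/20$. The right side increases in $\tau$, and its value at $\tau=1$ tends to $1/8$ as $N\to\infty$.

With $r=\rho_\tau/N$, (16) now gives $N/v_\tau\le1+r+r^2$. Hence $v_\tau\ge N(1-r)$ for every $\tau$, and so $\Delta_{\rm TP}\ge N$.

For PP with $\alpha=1-\xi$, (3) and (16) give, as $\xi\downarrow0$,

$$\Delta=N+\xi\int_0^\infty e^{-x}\Big((x-N)^+-\frac{\chi(x)}N\Big)\bar F(x)\,dx+o(\xi).$$

The positive part of the integral is at most $e^{-N}$, and the negative part has magnitude of order $1/N$. For large $N$ and small $\xi$, we conclude that $\Delta_{\rm PP}<N\le\Delta_{\rm TP}$. This completes the proof of Theorem 3.

## VI. Numerical Results

Direct evaluation gives $\Gamma(1.4,3.75)=1.20796\ldots$, so $\kappa>1.2079$.

For an upper bound, take $k>1$. The inequality $\Gamma(b,L)\le k$ reads $(k-\theta)(e^b-1)-kb+(k-1)L\ge0$. Minimizing over $b$ shows that it suffices to have

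$$(k-1)L+\theta+k\ln(1-\theta/k)\ge0,\qquad \theta=\theta(L). \tag{17}$$

The left side is concave and decreasing in $\theta$, and $\theta(L)$ is concave. On any interval, we may therefore replace $\theta(L)$ by a tangent line and check only the endpoints.

For $k=1.21$, the tangents at $L=0,\ 1,\ 3,\ 3.75,\ 4.75$ verify (17) on the five successive intervals with endpoints $0,\ 1,\ 1.5,\ 3.25,\ 4.25,\ 5.5$. The bound $\theta<1$ covers $L\ge5.5$. Thus $\kappa\le1.21$. Numerical maximization of (2) gives $\kappa\approx1.208$.

The table lists the lower bound (15) on the limiting loss of tuned TP, in either metric, for $b=1.4$ and $L=3.75$.

| Number of protected windows $n$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| $\Gamma_n$ | 1.161 | 1.197 | 1.205 | 1.208 |

Two observations follow.

- One protected window already gives more than three quarters of the worst-case excess. The corresponding policy preempts young updates while protecting some older ones, which TP cannot do.
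- In these examples, completion ages cluster about $3.75$ mean interarrival times apart. The loss comes from structure in the service time distribution on the time scale of the arrivals.

## VII. Conclusions

Under Poisson arrivals, a tuned threshold is within the sharp factor $\kappa\approx1.208$ of the minimum average PAoI for every service time distribution. For the average AoI, measured against the best update-age policy, the same factor is sharp up to an additive term of $53/\lambda$, and the ratio never exceeds $4/3$. Tuned TP always matches or beats tuned PP in average PAoI, but not in average AoI.

We have not determined whether the additive term can be removed, so the purely multiplicative worst case for the average AoI remains between $\kappa$ and $4/3$. Theorem 2 also does not cover policies that observe the AoI at the monitor.
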